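# Screening Randomly Oriented Low-Rank Effects at the White-Noise Threshold Under Arbitrary Errors of Bounded Energy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article studies regression with $p\times q$ matrix responses, $n$ subjects and $s$ candidate covariates when the errors may be any array whose average squared entry is at most a known $\sigma^2$. We assume that the covariate under study is iid and sub-Gaussian, that its coefficient matrix has bounded rank and uniformly random singular vectors, and that both are independent of the errors. We also assume $p\asymp q$, $\log(pqs)=o(n)$ and $\log(ns)=o(p)$. We construct a screening rule with finite-sample control of false selections. It retains the covariate with limiting probability at least $1-\epsilon$ once the largest singular value of its coefficient exceeds $(1+\epsilon)\sigma(pq)^{1/4}n^{-1/2}$. This is the threshold for Gaussian white noise, including its constant, so white noise is least favorable among all errors of the same energy. If the singular values are at most of the order of the threshold, and are known or have a bounded density, the procedure also comes within $\epsilon$ of the optimal white-noise shrinkage risk. It consists of convex programs whose size is polynomial for each fixed $\epsilon$. Lower bounds show that the random orientation, a logarithmic sample size and the use of the matrix structure are each necessary.

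**KEYWORDS:** Arbitrary errors; Low rank; Matrix linear regression; Permutation; Phase transition; Screening.

## 1. Introduction

Imaging genetic studies regress matrix-valued outcomes on very many markers. Kong et al. (2020) proposed for this purpose the low-rank linear regression model (L2RM)

$$Y_i=\sum_{l=1}^s x_{il}B_l+E_i,\qquad i=1,\dots,n, \tag{1}$$

where $Y_i\in\mathbb R^{p\times q}$ and each $B_l$ has low rank. They screen covariates by the spectral norm of the marginal coefficient estimate, with a cutoff obtained by permutation. Screening treats one covariate at a time. Dropping its index and absorbing all other terms in the error gives

$$Y_i=x_iB+E_i. \tag{2}$$

The error in (2) contains anatomy, motion, family structure and the effects of all other markers. We ask how small a low-rank effect can be found without modeling any of these.

The benchmark is iid $N(0,\sigma^2)$ noise. There, the spectral norm detects a matrix of bounded rank when its largest singular value exceeds

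$$\theta_*=\sigma(pq)^{1/4}n^{-1/2} \tag{3}$$

(Baik, Ben Arous, and Péché 2005; Benaych-Georges and Nadakuditi 2012). Results for other errors are of two kinds.

Results of the first kind give rates. The screening theorem of Kong et al. (2020) allows any dependence among the sub-Gaussian entries of $E_i$. It requires a marginal signal of order $(pq)^{1/2}n^{-\kappa}$ with $\kappa<1/2$, which exceeds (3) by more than a factor $(pq)^{1/4}$. Their estimation bound, like that of Raskutti, Yuan, and Chen (2019), assumes Gaussian errors with a bounded covariance operator. Li and Wang (2023) treat heavy tails, and Dobriban (2022) proves consistency of randomization tests for low-rank signals.

Results of the second kind give exact constants for restricted noise. These cover a known Kronecker covariance (Zhang and Mondelli 2024), independent heavy-tailed entries (Ding, Hopkins, and Steurer 2020), and isotropic noise with a small covariance operator (Bandeira et al. 2024). Landa et al. (2026) equalize independent noise with unknown variances. Donoho, Gavish, and Romanov (2023) allow general correlations and a randomly oriented signal, but their noise has no outlying singular values and their threshold depends on its spectrum. We know of no result that reaches (3), even up to a constant, from a bound on total energy alone. Such a bound lets the covariance operator have norm as large as $pq\sigma^2$.

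We show that the energy bound suffices. Our positive results concern an iid sub-Gaussian covariate and a randomly oriented coefficient of bounded rank, both independent of the errors, under the growth conditions in the abstract. There are four contributions.

- We give a screening rule that attains (3) for every error array of the given energy. No independence across entries or subjects is needed, and no tail or covariance condition.
- We attain the optimal white-noise shrinkage risk, up to any fixed accuracy, for the same errors. Here the singular values must be $O(\theta_*)$, and known or drawn from a bounded density.
- We introduce the device behind both results. Many synthetic effects are added to the data, which are then projected on a convex set. The projection forces the errors to obey inequalities that white noise obeys. By exchangeability, it barely changes the true effect.
- We prove that the threshold is sharp. We also show that it cannot be reached for worst-case orientations, with too few subjects, or, when $n=o(pq)$, by rules that use only inner products between responses.

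The conclusion resembles the theorem of Lapidoth (1996) that a random Gaussian codebook achieves the Gaussian capacity under non-Gaussian noise of the same power. Low-rank matrices are far from such a codebook, and the noise can imitate them.

Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses its limits. Proofs are in the appendices.

## 2. Methodology

Put $d=(pq)^{1/2}$ and $D=p+q$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $|\cdot|$ for Euclidean length. An *array* $W=(W_i)$ is a list of $p\times q$ matrices, with $\|W\|_F^2=\sum_i\|W_i\|_F^2$. For a vector $g$ and a $p\times q$ matrix $H$, let

$$W(g)=\sum_i g_iW_i,\qquad g\circ H=(g_iH)_i,\qquad \widetilde H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.$$

For a $D^2\times D^2$ matrix $\Delta$, define $\Delta^\sharp_{(i,k),(j,l)}=\Delta_{(i,j),(k,l)}$. Thus $(\operatorname{vec}F\operatorname{vec}F^\top)^\sharp=F\otimes F$, where vec stacks rows.

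The inputs are $\sigma$, a rank bound $r$, a constant $K\ge4$, a level $\alpha$, a sequence $\delta_n\to0$, and a probability measure $\pi$ on $[0,K]^r$. Set

$$\eta=(\log D/n)^{1/4}+D^{-1}+\delta_n,\qquad b=\log(e+1/\eta).$$

Given a small $\epsilon>0$, choose in turn $\gamma$, $\beta\in(0,1)$, $\rho$, an even $k$ and $T\ge k$ such that

$$\gamma=\epsilon^3,\quad \frac{(1+\beta)^2}{(1-\beta)^2}+2\beta K\le1+\epsilon,\quad \rho=\epsilon^{22}\beta^6,\quad \frac{(1+\epsilon)^{-k/2}}{\rho^{1/2}}\le\epsilon^5,\quad \frac{T^{2k}}{(T)_k^2}\le1+\epsilon, \tag{4}$$

where $(T)_k=T(T-1)\cdots(T-k+1)$.

### 2.1. Projection With Synthetic Effects

**Step 1.** Divide the responses by $\theta_*$. Form disjoint groups of subjects. Group 0 has size $m_0=\lfloor\beta n\rfloor$. Groups $1,\dots,T$ have size $m_t=m$, the largest prime not exceeding $(1-\beta)n/T$. Within group $t$, let

$$a_t=m_t^{-1/2}(x_i-\bar x_t)_i,\qquad \mathcal Y_t=m_t^{-1/2}(Y_i-\bar Y_t)_i .$$

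Let $\mu_0$ be the law of a uniformly random permutation of $a_0$. For $t\ge1$, define $\mu_t$ in the same way, using only the $m(m-1)$ permutations $i\mapsto ci+c'\pmod m$.

**Step 2.** Let $M=\lceil\beta^2nd/(rK^2)\rceil$. For $\nu=1,\dots,M$, independently draw $a_{t\nu}\sim\mu_t$ for each $t$, and a matrix $B^{(\nu)}$ with uniformly random singular vectors and singular values from $\pi$. Put

$$G_t=\sum_{\nu=1}^M a_{t\nu}\circ B^{(\nu)},\qquad t=0,\dots,T.$$

**Step 3.** For $t\ge1$, let $\mathcal H_t$ consist of the support of $\mu_t$ and the coordinate vectors. Let $\Sigma_t(W)$ be the second-moment matrix of $\operatorname{vec}\widetilde W(g)$ under $g\sim\mu_t$. Let $\mathcal K_t$ be the set of arrays satisfying

$$\max_{g\in\mathcal H_t}\|W(g)\|^2\le b,\qquad \Sigma_t(W)\preceq \frac bD I+\Delta\ \text{ for some symmetric }\Delta\text{ with }\|\Delta^\sharp\|\le\eta. \tag{5}$$

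This set is closed and convex and contains zero. Let $W_t$ be the Euclidean projection of $\mathcal Y_t+G_t$ on $\mathcal K_t$.

### 2.2. Screening and Estimation

**Step 4.** Put $\widehat A=\{\beta I+T^{-2}\sum_{t=1}^T\mathbb E_{g\sim\mu_t}\widetilde W_t(g)^2\}^{-1/2}$. For each $\mathbf g=(g_1,\dots,g_T)$ with $g_t$ in the support of $\mu_t$, let

$$\widehat Z(\mathbf g)=\frac1{(T)_k}\sum_{t_1,\dots,t_k\ \mathrm{distinct}}\widetilde W_{t_1}(g_{t_1})\widehat A\cdots\widetilde W_{t_k}(g_{t_k})\widehat A,$$

where the indices range over $1,\dots,T$. This matrix is block diagonal, with blocks of orders $p$ and $q$. Let $P(\mathbf g)$ and $Q(\mathbf g)$ project on the leading $\lceil\rho d\rceil$ left singular vectors of the two blocks. Ties are broken by a fixed rule.

**Step 5.** Draw $h_1,\dots,h_L$ independently from $\mu_0$, where $L=\lceil npq/\alpha\rceil$. Let $W_0$ be the projection of $\mathcal Y_0+G_0$ on

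$$\mathcal K_0=\{W:\ \|P(\mathbf g)W(h_j)Q(\mathbf g)\|\le\gamma\ \text{ for all }\mathbf g\text{ and }j\}.$$

**Step 6.** Let $P$ and $Q$ be the projectors at $\mathbf g=(a_1,\dots,a_T)$, and put $X=PW_0(a_0)Q$. Select the covariate if $\|X\|>\gamma$. In that case, form $\widehat B$ by keeping the $r$ largest singular values of $X$, capping them at $K$, and multiplying by $\theta_*$. Otherwise set $\widehat B=0$.

*Remarks.* Each projection is a semidefinite program of size polynomial in $n,p,q$ and $1/\alpha$, with degree depending on $\epsilon$ and $K$. We treat these programs as solved exactly.

Several ingredients have precedents. Products over distinct indices appear in Kong and Valiant (2017) and Ding, Hopkins, and Steurer (2020). The second constraint in (5) asks for domination by a quantum expander (Hastings 2007). It makes crossing moments negligible, which is the mechanism in Bandeira, Boedihardjo, and van Handel (2023). Step 5 is a scenario program (Calafiore and Campi 2005). Haghtalab et al. (2022) hide a real observation among synthetic ones to stabilize online learning.

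## 3. Theoretical Properties

### 3.1. Screening Property

We use the following assumptions on model (2), with $r$ and $K$ fixed.

**(A1)** As $n\to\infty$, we have $p,q\to\infty$, $K^{-1}\le p/q\le K$, $\alpha\to0$, $\log(pq/\alpha)=o(n)$ and $\log(n/\alpha)=o(p)$.

**(A2)** The $x_i$ are iid with mean 0, variance 1 and $\mathbb E\exp(x_i^2/K^2)\le2$.

**(A3)** The errors are nonrandom, and $E_i=E_i'+E_i''$ with
$$\sum_i\|E_i'\|_F^2\le\{1+o(1)\}npq\sigma^2,\qquad \sum_i\|E_i''\|_F^2\le Knpq\sigma^2,\qquad \sum_i\operatorname{rank}E_i''\le\delta_nnd .$$

**(A4)** $B=\theta_*\sum_{j=1}^r\theta_ju_jv_j^\top$ with $\theta_j\ge0$. The orthonormal frames $(u_j)$ and $(v_j)$ are uniformly distributed. The two frames, $\theta=(\theta_j)$ and $x=(x_i)$ are independent.

*Remarks.* The main case of (A3) is $E''=0$, where it is only an energy bound. The optional part $E''$ shows that subject-level artifacts of small rank need not be counted in $\sigma$. The results hold along every sequence of errors satisfying (A3), and hence uniformly. By conditioning, they cover random errors that are independent of $(x,B)$ and satisfy (A3) with probability tending to one.

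**Theorem 1 (False selection).** *If $x$ is exchangeable and independent of the responses, then the procedure selects it with probability at most $\alpha$.*

This is a finite-sample bound and needs none of (A1)–(A4).

**Theorem 2 (Screening at the white-noise threshold).** *Fix $\epsilon>0$. There is a rule, consisting of polynomially many runs of the procedure, that has the guarantee of Theorem 1 and the following property. Under (A1)–(A4), for any unknown nonrandom $\theta$ with $\max_j\theta_j\ge1+\epsilon$,*
$$\liminf_{n\to\infty}\Pr(\text{the covariate is selected})\ge1-\epsilon .$$

Return now to model (1), and assume (A1) with $\alpha=1/(ns)$. Apply the rule to every covariate, and let $\widehat{\mathcal M}$ be the selected set.

**Corollary 1.** *With probability at least $1-1/n$, the set $\widehat{\mathcal M}$ contains no exchangeable covariate that is independent of the responses. Let $\mathcal M$ be a set of covariates that satisfy the hypotheses of Theorem 2 uniformly. Here the errors for covariate $l$ are $Y_i-x_{il}B_l$, and they must be independent of that covariate and of $B_l$. Then*
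$$\mathbb E|\mathcal M\setminus\widehat{\mathcal M}|\le\{\epsilon+o(1)\}|\mathcal M|.$$

This follows by summing the bounds of Theorems 1 and 2. It requires no sparsity.

### 3.2. Theory for the Estimator

Put $\varphi=(p/q)^{1/2}$. Define $f(z)=0$ for $0\le z\le1$, and

$$f(z)=\frac{(1-z^{-4})^2}{(1+\varphi z^{-2})(1+\varphi^{-1}z^{-2})}\quad(z>1),\qquad R(z)=z^2\{1-f(z)\}.$$

We need one more assumption.

**(A5)** The law of $\theta$ has density at most $K$ with respect to $\pi$.

*Remarks.* A point mass $\pi$ corresponds to known singular values. The uniform $\pi$ covers unknown effect-size distributions on $[0,K]^r$ whose density relative to it is at most $K$.

**Theorem 3 (White-noise risk).** *For every $\epsilon>0$, the tuning constants can be chosen, depending only on $(\epsilon,r,K)$, so that under (A1)–(A5)*
$$\mathbb E\|\widehat B-B\|_F^2\le\theta_*^2\Big\{\mathbb E\sum_{j=1}^rR(\theta_j)+\epsilon+o(1)\Big\}.$$

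The quantity $\sum_jR(\theta_j)$ is the limiting loss of the best singular value shrinker under iid Gaussian errors (Shabalin and Nobel 2013; Gavish and Donoho 2017). For rank one with Gaussian factors, it is also the limiting Bayes risk (Miolane 2017). As $z\to\infty$, $\theta_*^2R(z)$ tends to $\sigma^2(p+q)/n$.

Both theorems extend to a correlated Gaussian design in (1) when $s=o(n)$ and $E''=0$. Project the subjects orthogonally to the other $s-1$ covariates. This gives model (2) with $n-s+1$ subjects, a standard normal covariate and no increase in error energy. The coefficient is $B_l$ times the conditional standard deviation of covariate $l$ given the others.

### 3.3. Lower Bounds

Let $\mathbb A$ be the set of arrays with $\|E\|_F^2\le npq\sigma^2$. Call a rule *valid* if, when $B=0$, its selection probability tends to zero uniformly over $\mathbb A$.

**Theorem 4.** *Let $n,p,q\to\infty$, let the $x_i$ be independent random signs, and let (A4) hold with $r=1$ and nonrandom $\theta$. For a valid rule, $\inf_{E\in\mathbb A}\Pr(\text{selection})\to0$ in each of the following cases.*

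1. *$\theta<1$ is fixed.*
2. *$2^n\theta^2=o(nd)$.*
3. *The rule uses the responses only through the inner products $\langle Y_i,Y_j\rangle$, $2n\le pq$, and $\theta=o\{(pq/n)^{1/4}\}$.*
4. *The singular vectors are fixed instead of random, and $\theta=O\{(pq)^{1/4}\}$.*

Case 1 shows that the constant in Theorem 2 is sharp. Case 2 shows that $n$ must be at least of order $\log(pq)$. Case 3 covers Frobenius-norm screening, distance correlation and principal component scores of the vectorized responses. Case 4 shows that the factor $(pq)^{1/2}$ in Kong et al. (2020) cannot be removed for worst-case orientations under an energy bound.

## 4. Discussion

For a randomly oriented effect of bounded rank, no error array is harder than white noise of the same energy. Covariance modeling can improve on (3), but is not needed to reach it.

The results have limits. The programs are far too large for practical use, and we report no simulations. The errors may be symmetric matrices, but symmetric coefficients do not satisfy (A4). Correlated active covariates are covered only for the Gaussian design of Section 3.2, so Theorem 2 does not contain the screening theorem of Kong et al. (2020). Finally, we remove (A5) for screening but not for estimation.

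## Appendix A: Auxiliary Lemmas

Constants $C$ depend only on $r$ and $K$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on the tuning constants. We take $\epsilon$ small in terms of $r$ and $K$. Note that $b\to\infty$, that $b^c\eta\to0$ for each fixed $c$, and that $\max(1/D,1/n)\le\eta$. We use three standard facts.

- *Nets.* The unit sphere of an $N$-dimensional space has a $1/4$-net of size at most $9^N$. The norm of a bilinear map is at most twice its maximum over two such nets.
- *Matrix Bernstein* (Tropp 2015, Theorem 6.1.1). Let $S_\nu$ be independent, centered, symmetric $N\times N$ matrices with $\|S_\nu\|\le u$ and $\|\sum\mathbb ES_\nu^2\|\le v$. Then $\mathbb E\|\sum S_\nu\|\le(2v\log2N)^{1/2}+u\log(2N)/3$.
- *Negative association* (Joag-Dev and Proschan 1983). Let $g$ be a uniform permutation of a fixed vector. Then $\mathbb E\prod f_i(g_i)\le\prod\mathbb Ef_i(g_i)$ for nonnegative $f_i$ that are all increasing or all decreasing.

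**Lemma 1.** *Let $\mathcal K$ be a random closed convex set of arrays containing zero, with projection $\Pi$. Suppose the law of $(\mathcal K,B^{(0)},\dots,B^{(M)})$ is invariant under permutations of the matrices. Let $g_0,\dots,g_M$ be iid, centered and independent of these objects. Put $S_\nu=g_\nu\circ B^{(\nu)}$ and $S=\sum_{\nu=0}^MS_\nu$, and assume $\|S_\nu\|_F\le c$. Then, for any fixed array $\mathcal E$ and $\zeta>0$,*

$$\mathbb E\|\Pi(\mathcal E+S)-\Pi(\mathcal E+S-S_0)-S_0\|_F^2\le\big\{\zeta+2\Pr(S\notin\zeta\mathcal K)^{1/4}\big\}\Big(\frac{\|\mathcal E\|_F^2}{M+1}+c^2\Big).$$

*Proof.* Let $W,W^-$ be the two projections, and let $H=\mathcal E+S-W$ and $H^-=\mathcal E+S-S_0-W^-$ be the residuals. We have $\langle W'-W,H\rangle\le0$ for all $W'\in\mathcal K$, and similarly for $W^-$. Hence $\langle W-W^-,H-H^-\rangle\ge0$, and

$$\|W-W^--S_0\|_F^2=\|H-H^-\|_F^2\le\langle S_0,H-H^-\rangle .$$

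Since $g_0$ is centered and independent of $(B^{(0)},H^-)$, we have $\mathbb E\langle S_0,H^-\rangle=0$. By exchangeability, $\mathbb E\langle S_0,H\rangle=\mathbb E\langle S,H\rangle/(M+1)$.

If $S\in\zeta\mathcal K$, then $\langle S,H\rangle\le\zeta\langle W,H\rangle\le\zeta\|\mathcal E+S\|_F^2$. Otherwise we use $\langle S,H\rangle\le\|S\|_F\|\mathcal E+S\|_F$. Put $v=\|\mathcal E\|_F^2+(M+1)c^2$. Expanding the powers gives $\mathbb E\|\mathcal E+S\|_F^2\le v$ and $\mathbb E\|S\|_F^4\le3v^2$. Hölder's inequality completes the proof. $\square$

The next lemma is due to Calafiore and Campi (2005). We include its short proof.

**Lemma 2.** *Let $\mathcal C(h)\subset\mathbb R^N$ be closed convex sets containing zero, and let $h_0,\dots,h_L$ be iid. If $w$ is the projection of a fixed point on $\bigcap_{j=1}^L\mathcal C(h_j)$, then $\Pr\{w\notin\mathcal C(h_0)\}\le N/(L+1)$.*

*Proof.* Let $w_*$ be the projection on the intersection of all $L+1$ sets. We may assume it differs from the given point. The open ball centered at that point, with $w_*$ on its boundary, misses the intersection. By Helly's theorem, the ball already misses the intersection of at most $N$ of the sets. Deleting any other set leaves $w_*$ unchanged. So at most $N$ constraints are violated by the projection computed without them, and symmetry gives the bound. $\square$

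**Lemma 3.** *Let $N,N'$ be independent random symmetric $D\times D$ matrices of norm at most $b^{1/2}$. Suppose their second-moment matrices satisfy the second constraint in (5). For fixed $J,J'$ with $D$ columns, and fixed $U_1,\dots,U_4$ of norm at most one,*

$$\mathbb E\|JNJ'^\top\|_F^2\le2b\eta\|J\|_F^2\|J'\|_F^2, \tag{6}$$

$$|\mathbb E\operatorname{tr}(NU_1N'U_2NU_3N'U_4)|\le2Db^2\eta^{1/2}. \tag{7}$$

*Proof.* Consider a linear map $\mathcal L(H)=\mathbb E(JHJ'^\top)$ defined by a random pair $(J,J')$. Take an independent copy $(\bar J,\bar J')$, and put $F=J^\top\bar J$ and $F'=J'^\top\bar J'$. The matrix of $\mathcal L^*\mathcal L$ is $\mathbb E(F\otimes F')\succeq0$. Also $\langle\Delta,F\otimes F'\rangle=(\operatorname{vec}F)^\top\Delta^\sharp\operatorname{vec}F'$. Therefore (5) gives

$$\mathbb E\|\mathcal L(N')\|_F^2\le\frac bD\,\mathbb E(\operatorname{tr}F\operatorname{tr}F')+\eta\,\mathbb E(\|F\|_F\|F'\|_F), \tag{8}$$

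and likewise for $N$. A nonrandom pair yields (6).

For fixed $H$, we have $(\operatorname{vec}H)^\top\Delta\operatorname{vec}H=\langle\Delta^\sharp,H\otimes H\rangle$. Hence

$$\mathbb E\langle H,N\rangle^2\le(b/D)\|H\|_F^2+\eta\|H\|_*^2\le2b\eta D^2\|H\|^2 .$$

Now take $J=NU_1$ and $J'=NU_2^\top$. Conditioning on one copy of $N$ shows that $\operatorname{tr}F$ and $\operatorname{tr}F'$ have second moments at most $2b^2\eta D^2$. Moreover, $\|F\|_F,\|F'\|_F\le bD^{1/2}$. So (8) is at most $3b^3\eta D$. The expectation in (7) equals $\mathbb E\operatorname{tr}\{\mathcal L(N')U_3N'U_4\}$, and Cauchy–Schwarz gives the claim. $\square$

For the rest of this appendix, assume (A1)–(A5) and rescale so that $\theta_*=1$. Then $npq\sigma^2=n^2d$. The prime number theorem gives $m\sim(1-\beta)n/T$.

By Chebyshev's inequality, the following event has probability tending to one: $\big||a_t|^2-1\big|\le n^{-1/4}$ for every $t$, and the average of $\exp\{x_i^2/(2K^2)\}$ over group 0 is at most 2. This event depends only on the orbits of the covariate subvectors under the permutations in Step 1. We condition on orbits for which it holds.

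The $a_t$ are then independent with laws $\mu_t$. Both permutation groups are doubly transitive. Hence $g\sim\mu_t$ satisfies

$$\mathbb Eg=0,\qquad \mathbb Egg^\top=\chi_t(I-\mathbf 1\mathbf 1^\top/m_t),\qquad \chi_t=|a_t|^2/(m_t-1). \tag{9}$$

We have $\mathcal Y_t=a_t\circ B+\mathcal E_t$, where $\mathcal E_t$ is nonrandom and $\|\mathcal E_t\|_F^2\le Cn^2d/m_t$. Let $W_t^-$ be the projection of $\mathcal E_t+G_t$ on the same set $\mathcal K_t$ that defines $W_t$.

**Lemma 4.** *Let $e_t=\mathbb E\|W_t-W_t^--a_t\circ B\|_F^2$. Then $e_t\to0$ for $t\ge1$, and $\limsup e_0\le C\rho^{1/2}/(\gamma\beta^3)$.*

*Proof.* At the cost of a factor $K$, assume $\theta\sim\pi$. Give the true effect the index 0, so that $B^{(0)}=B$ and $a_{t0}=a_t$. The $M+1$ effects are then iid. Put $S_t=a_t\circ B+G_t$.

For $t\ge1$, the set $\mathcal K_t$ is nonrandom. The set $\mathcal K_0$ depends on the effects only through the sums $S_1,\dots,S_T$. So Lemma 1 applies to every group. Its last factor is $O(1)$ for $t\ge1$, and at most $C/\beta^3$ for $t=0$. It remains to prove that, with probability tending to one,

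$$S_t\in b^{-1/4}\mathcal K_t\quad(t\ge1),\qquad S_0\in(C\rho^{1/2}/\gamma)\mathcal K_0. \tag{10}$$

For unit vectors $y,z$, write $c_\nu=y^\top B^{(\nu)}z$. This variable is symmetric. Also $dc_\nu$ is a sum of $r$ products of sub-Gaussian variables. Hence $\mathbb E\exp(2\lambda_0d|c_\nu|)\le2$ for some $\lambda_0>0$ depending only on $r$ and $K$.

*Step 1: spectral norms for $t\ge1$.* For $g\in\mathcal H_t$, the variable $w=\langle a_{t\nu},g\rangle$ satisfies $|w|\le2$ and $\mathbb Ew^2\le C/m$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb E\exp(\lambda_0dwc_\nu/2)\le e^{C/m}$.

For a set $I$ of indices, let $S_I=\sum_{\nu\in I}a_{t\nu}\circ B^{(\nu)}$ and $\Gamma_I=\max_{g\in\mathcal H_t}\|S_I(g)\|$. Using nets and $|\mathcal H_t|\le m^2$, we get

$$\mathbb E\exp(\lambda_0d\,\Gamma_I/4)\le m^29^De^{C(M+1)/m}=e^{O(d)}.$$

Thus $\mathbb E\Gamma_I=O(1)$, uniformly in $I$.

*Step 2: covariances for $t\ge1$.* The covariance of $\operatorname{vec}\widetilde B^{(\nu)}$ is at most $Cd^{-2}I$. So (9) gives $\mathbb E\Sigma_t(S_t)\preceq O(1/D)I$. Take $\Delta=\Sigma_t(S_t)-\mathbb E\Sigma_t(S_t)$. Then $\Delta^\sharp$ is the centered version of

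$$\chi_t\sum_{\nu,\nu'}\langle a_{t\nu},a_{t\nu'}\rangle\,\widetilde B^{(\nu)}\otimes\widetilde B^{(\nu')}.$$

Note that $\mathbb E(\widetilde B^{(\nu)})^2\preceq(C/d)I$. The centered terms with $\nu=\nu'$ therefore satisfy matrix Bernstein with $u,v=O(1/m)$.

The sum of the other terms is four times the average, over all sets $I$, of

$$\chi_t\sum_{\nu\in I}\widetilde B^{(\nu)}\otimes\widetilde S_{I^c}(a_{t\nu}).$$

Given the effects outside $I$, these summands are independent and centered, with $u=O(\Gamma_{I^c}/m)$ and $v=O(\Gamma_{I^c}^2/m)$. Consequently $\mathbb E\|\Delta^\sharp\|=O\{(\log D/n)^{1/2}\}=O(\eta^2)$.

Membership in $b^{-1/4}\mathcal K_t$ is (5) with $b$ and $\eta$ replaced by $b^{1/2}$ and $b^{-1/2}\eta$. Markov's inequality now proves the first part of (10).

*Step 3: group 0.* Put $N=M+1$ and $\psi(c)=\min(d^2c^2/N,|c|)$. The inequality $e^x\le1+xe^x$ gives

$$\mathbb E\exp\{\lambda_0d\,\psi(c_\nu)\}\le1+Cd/N .$$

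So, with probability tending to one, $\sum_\nu\psi(c_\nu)\le C$ for all $y,z$ in fixed nets of the two spheres. Splitting the coordinates at $|c_\nu|=N/d^2$ gives

$$(c_\nu)_\nu=c'+c'',\qquad |c'|\le CN^{1/2}/d,\qquad \sum_\nu|c''_\nu|\le C. \tag{11}$$

The vectors admitting such a splitting form the ball of a norm. By bilinearity, (11) extends to all unit $y,z$, with $C$ doubled.

Condition on the $B^{(\nu)}$, on groups $1,\dots,T$ and on the $h_j$. For each $j$, the variables $\xi_{\nu j}=\langle a_{0\nu},h_j\rangle$ are independent. Each coordinate of $m_0^{1/2}a_{0\nu}$ is centered and sub-Gaussian with constant $C$. Separate the positive and negative coordinates of $h_j$ by Cauchy–Schwarz, and apply negative association. This gives $\mathbb Ee^{\lambda\xi_{\nu j}}\le e^{C\lambda^2/m_0}$ for all real $\lambda$.

Put $\Lambda=\log(NLm^{2T})$. By (A1), $\Lambda=o\{\min(n,d)\}$. Take a union bound over $j$, over $\mathbf g$, and over nets of the unit spheres in the ranges of $P(\mathbf g)$ and $Q(\mathbf g)$. With probability tending to one, for all these choices,

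$$y^\top S_0(h_j)z=\sum_\nu\xi_{\nu j}(c'_\nu+c''_\nu)\le C\Big\{\frac{N(\rho d+\Lambda)}{d^2m_0}\Big\}^{1/2}+C\Big(\frac\Lambda{m_0}\Big)^{1/2}.$$

Since $N\le dm_0$ for large $n$, the right side is at most $C\rho^{1/2}+o(1)$. This proves the second part of (10). $\square$

**Lemma 5.** *The projectors of Step 6 satisfy*

$$\mathbb E\|PBQ\|_F^2\ge\mathbb E\sum_j\theta_j^2f(\theta_j)-C\epsilon-o(1), \tag{12}$$

$$\Pr\big(\max_j\theta_j\ge1+\epsilon,\ \|PBQ\|\le3\gamma\big)\le2\epsilon+o(1). \tag{13}$$

*Proof.* Here $t$ ranges over $1,\dots,T$, and $\mathbb E'$ denotes expectation given $\theta$ and the synthetic effects. Put $N_t=\widetilde W_t^-(a_t)$. Under $\mathbb E'$, these matrices are centered, independent of each other and of $B$, and satisfy the hypotheses of Lemma 3. Define

$$V=T^{-2}\sum_t\mathbb E'N_t^2=\operatorname{diag}(V_1,V_2),\qquad A=(V+\beta I)^{-1/2}=\operatorname{diag}(A_1,A_2),$$

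and let $\tau_1=\operatorname{tr}A_1/p$ and $\tau_2=\operatorname{tr}A_2/q$.

*Step 1: energy.* Split $\mathcal E_t=\mathcal E_t'+\mathcal E_t''$ as in (A3). Each matrix in $W_t^-$ has norm at most $b^{1/2}$, so

$$\langle W_t^-,\mathcal E_t''\rangle\le2(b/m)^{1/2}\sum_i\|E_i''\|_*\le2(b/m)^{1/2}(\delta_nnd\cdot Kn^2d)^{1/2}=o(nd).$$

As $0\in\mathcal K_t$, we have $\|W_t^-\|_F^2\le\langle W_t^-,\mathcal E_t+G_t\rangle$. It follows that $\|W_t^-\|_F^2\le\|\mathcal E_t'+G_t\|_F^2+o(nd)$.

The cross terms in $\|G_t\|_F^2$ have mean zero and total variance $O(M^2/m)$. Hence $\sum_t\|G_t\|_F^2\le\{\beta^2+o_p(1)\}n^2d/m$. Also $\sum_t\|\mathcal E_t'\|_F^2\le\{1+o(1)\}n^2d/m$. By (9) and the triangle inequality,

$$\operatorname{tr}V_1=\operatorname{tr}V_2\le\{(1+\beta)^2(1-\beta)^{-2}+o_p(1)\}d .$$

Jensen's inequality gives $\tau_1^{-2}\le\operatorname{tr}V_1/p+\beta$, and similarly for $\tau_2$. By (4), with probability tending to one,

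$$\tau_1^{-2}\le(1+\epsilon)/\varphi,\qquad \tau_2^{-2}\le(1+\epsilon)\varphi. \tag{14}$$

This event is determined by the synthetic effects, and we work on it from now on.

*Step 2: products of noise.* For $i\le k$, let $Z_i$ be the average of $w=N_{t_1}A\cdots N_{t_i}A$ over distinct indices, with $Z_0=I$. The maps $\Psi_t(H)=A\,\mathbb E'(N_tHN_t)A$ preserve positive semidefiniteness, and $\sum_t\Psi_t(I)=T^2AVA\preceq T^2I$. Since $\mathbb E'w^\top w=\Psi_{t_i}\cdots\Psi_{t_1}(I)$, summing over the products of length $i$ gives

$$\sum_w\mathbb E'w^\top w\preceq T^{2i}I. \tag{15}$$

Fix $H\succeq0$ with $\operatorname{tr}H=1$ and $\|H\|\le C/D$. Consider $\mathbb E'\operatorname{tr}(w^\top w'H)$ for two different index sequences. If their index sets differ, some $N_t$ occurs once and the expectation is zero. Otherwise, two indices occur in opposite orders in $w$ and $w'$, so they alternate in $w^\top w'$. Condition on the remaining factors and apply (7). The expectation is at most $b^{O(1)}\eta^{1/2}=o(1)$ in absolute value. With (4) and (15), this gives

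$$\mathbb E'\operatorname{tr}(Z_i^\top Z_iH)\le1+\epsilon+o(1),\qquad \mathbb E'Z_i^\top Z_{i'}=0\quad(i\ne i'). \tag{16}$$

*Step 3: expansion.* Write $\widetilde W_t(a_t)=N_t+F_t$. Projections are nonexpansive, so $\|W_t-W_t^-\|_F\le C$ and $\|F_t\|_F\le C$. Lemma 4 gives $\mathbb E\|F_t-\widetilde B\|_F^2\to0$. Note that $F_t$ depends only on $B$, $a_t$ and the synthetic effects.

By (5) and (9), $\|\widehat A^{-2}-A^{-2}\|=O\{(b/n)^{1/2}\}$. The inverse square root is Lipschitz in spectral norm on matrices $\succeq\beta I$. So replacing $\widehat A$ by $A$ changes $\widehat Z=\widehat Z(a_1,\dots,a_T)$ by $o(1)$ in spectral norm. After this replacement, expand each factor as $N_t+F_t$. Every term containing an $F_t$ has Frobenius norm at most $b^{O(1)}$. Thus

$$\|\widehat Z\|_F\le\|Z_k\|_F+o(D^{1/2}). \tag{17}$$

Identify $u_j$ with $(u_j,0)$ and $v_j$ with $(0,v_j)$. Let $\mathcal J=\{j:\theta_j\ge1+\epsilon\}$ and $\lambda_j=\theta_j(\tau_1\tau_2)^{1/2}$. By (14), $\lambda_j\ge\theta_j(1+\epsilon)^{-1/2}\ge(1+\epsilon)^{1/2}$ for $j\in\mathcal J$. Apply the expansion to $u_j$ for such a $j$. There are two types of term.

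In the first type, some $F_{t'}$ stands to the left of some $N_t$. The term is then $JN_tc$, where $\|J\|_F$ and $|c|$ are at most $b^{O(1)}$ and neither involves $a_t$. By (6), it is $o_p(1)$.

In the second type, a noise product $w$ of length $i$ is followed by $F_{t_{i+1}}A\cdots F_{t_k}Au_j$. The matrix $A$ is bounded and independent of the frames. Hence $u_{j'}^\top Au_j-\tau_11_{j=j'}$ and $v_{j'}^\top Av_j-\tau_21_{j=j'}$ tend to zero in mean square. Up to an error tending to zero in mean square, the vector following $w$ is therefore

$$\lambda_j^{k-i}u_j\quad(i\text{ even}),\qquad \lambda_j^{k-i}(\tau_1/\tau_2)^{1/2}v_j\quad(i\text{ odd}).$$

This error is conditionally independent of $w$. By (15), it remains $o_p(1)$ after multiplication by $w$.

We conclude that $\widehat Zu_j=\lambda_j^ky_j+o_p(1)$, where, with sums over $0\le i\le k$,

$$y_j=\sum_{i\ \mathrm{even}}\lambda_j^{-i}Z_iu_j+(\tau_1/\tau_2)^{1/2}\sum_{i\ \mathrm{odd}}\lambda_j^{-i}Z_iv_j\in\mathbb R^p .$$

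Exchanging the two sides gives $\widehat Zv_j=\lambda_j^kz_j+o_p(1)$ with $z_j\in\mathbb R^q$.

*Step 4: geometry.* By (6), $\langle u_{j'},y_j\rangle=1_{j=j'}+o_p(1)$. For distinct $j,j'\in\mathcal J$, the product $\langle y_j,y_{j'}\rangle$ is a finite sum of bilinear forms in two distinct frame vectors. The matrices of these forms are independent of the frames and have norm at most $b^{O(1)}$. Each form thus has second moment at most $b^{O(1)}/D$, so $\langle y_j,y_{j'}\rangle=o_p(1)$. The same statements hold for the $z_j$. In particular,

$$|y_j|,|z_j|\ge1-o_p(1),\qquad y_j^\top Bz_j=\theta_j+o_p(1).$$

Apply (16) with $H=\mathbb Eu_ju_j^\top$ and $H=\mathbb Ev_jv_j^\top$. Summing the geometric series gives

$$\mathbb E'|y_j|^2\le(1+\epsilon)\frac{1+(\theta_j\tau_2)^{-2}}{1-\lambda_j^{-4}}+o(1).$$

The same bound holds for $z_j$ with $\tau_1$ in place of $\tau_2$. Put $\ell_j=\max(1,|y_j||z_j|)$. By (14) and Cauchy–Schwarz,

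$$\mathbb E'\ell_j\le(1+\epsilon)\,f\{\theta_j(1+\epsilon)^{-1/2}\}^{-1/2}+o_p(1). \tag{18}$$

Let $\Xi=(1+\epsilon)^{-k/2}\|Z_k\|_F/(\rho d)^{1/2}$. By (4) and (16) with $H=I/D$, we have $\mathbb E\Xi\le C\epsilon^5$ for large $n$. Every singular value discarded in forming $P$ and $Q$ is at most $\|\widehat Z\|_F/(\rho d)^{1/2}$. So (17) shows that $|(I-P)y_j|$ and $|(I-Q)z_j|$ are at most $\Xi+o_p(1)$. Hence

$$\Big\langle PBQ,\frac{y_jz_j^\top}{|y_j||z_j|}\Big\rangle\ge\frac{\theta_j}{\ell_j}-2K\Xi-o_p(1),\qquad j\in\mathcal J. \tag{19}$$

The rank-one matrices in (19) are asymptotically orthonormal. Bessel's inequality gives

$$\|PBQ\|_F^2\ge\sum_{j\in\mathcal J}\theta_j^2\ell_j^{-2}-C\Xi-o_p(1).$$

The sum is bounded, so we may take expectations. Use $\mathbb E'\ell_j^{-2}\ge(\mathbb E'\ell_j)^{-2}$ and (18). The function $f$ is Lipschitz, uniformly in $\varphi$, and vanishes on $[0,1]$. This proves (12).

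Finally, the right side of (18) is at most $C/\epsilon+o_p(1)$. When $\mathcal J$ is nonempty, take its first element $j$. Outside an event of probability $2\epsilon+o(1)$, Markov's inequality gives $\ell_j\le C/\epsilon^2$ and $\Xi\le C\epsilon^4$. Then (19) exceeds $3\gamma=3\epsilon^3$, apart from a further event of probability $o(1)$. This proves (13). $\square$

**Lemma 6.** $\Pr(\|X-PBQ\|>2\gamma)\le\epsilon+o(1)$.

*Proof.* We have

$$X-PBQ=PW_0^-(a_0)Q+P\{(W_0-W_0^--a_0\circ B)(a_0)\}Q+(|a_0|^2-1)PBQ .$$

The vectors $a_0,h_1,\dots,h_L$ are iid. They are independent of $\mathcal E_0+G_0$ and of all the projectors. By Lemma 2, the first term has norm at most $\gamma$ with probability at least $1-\alpha$.

By Lemma 4 and (4), the second term has mean square at most $C\epsilon^8+o(1)$. Its norm therefore exceeds $\gamma/2$ with probability at most $\epsilon+o(1)$. The third term is $o(1)$. $\square$

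## Appendix B: Proof of Theorems

*Proof of Theorem 1.* Condition on the responses, on the covariate values outside group 0, on the unordered values within it, and on the synthetic effects. Then $a_0,h_1,\dots,h_L$ are iid from $\mu_0$. Apply Lemma 2 in dimension $m_0pq$ to

$$\mathcal C(h)=\{W:\max_{\mathbf g}\|P(\mathbf g)W(h)Q(\mathbf g)\|\le\gamma\}.$$

Selection implies $W_0\notin\mathcal C(a_0)$. This has probability at most $m_0pq/(L+1)\le\alpha$. $\square$

For Theorems 2 and 3, it suffices to prove the bounds with $C\epsilon$ in place of $\epsilon$, for all small $\epsilon$.

*Proof of Theorem 2.* Suppose first that $\theta\in[0,K]^r$ and that $\pi$ is the point mass at $\theta$. Lemma 6 and (13) show that $\|X\|>\gamma$ with probability at least $1-3\epsilon-o(1)$. We reduce the general case to this one.

Consider all integers $\ell\ge0$ for which $2^\ell$ is within a factor $(npq)^2$ of $1+\|Y\|_F/\theta_*$. Consider also all points $\theta'$ of a grid on $[0,K]^r$ with mesh $(npq)^{-3}$. For each pair $(\ell,\theta')$, perform one run as follows.

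- Replace $\sigma$ by $2^\ell\sigma$, and let $\pi$ be the point mass at $\theta'$.
- Add independent centered normal variables, with standard deviation $2^\ell\theta_*/(npq)$, to all response entries.
- Use level $\alpha/N_n$, where $N_n=(npq)^{O(1)}$ is a nonrandom bound on the number of pairs.

Select the covariate if any run selects it. The list of runs depends only on the responses. Conditioning on them, Theorem 1 and a union bound give level $\alpha$. Assumption (A1) continues to hold at the smaller level.

Now choose $\ell$ with $1+\epsilon\le2^{-\ell}\max_j\theta_j<2+2\epsilon$. We have $\|E\|_F\le Cnd^{1/2}\theta_*$ and $|x|^2/n\to1$ in probability. By the triangle inequality, this $\ell$ is on the list with probability tending to one.

Round $2^{-\ell}\theta$ upward to a grid point $\theta'$. Replacing $\theta$ by $2^\ell\theta'$ shifts the mean of the added normal variables. This changes the law of the data for that run by at most $\mathbb E|x|\,r^{1/2}(npq)^{-2}=o(1)$ in total variation. The added variables have negligible energy, so (A3) still holds with probability tending to one. After this replacement, the run $(\ell,\theta')$ falls under the first paragraph. $\square$

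*Proof of Theorem 3.* Take $\theta_*=1$, and consider the event $\|X-PBQ\|\le2\gamma$. On it, the $(r+1)$th singular value of $X$ is at most $2\gamma$, and $\|X\|\le K+2\gamma$. So $\|\widehat B-X\|\le2\gamma$, whether or not the covariate is selected. It follows that $\|\widehat B-PBQ\|_F\le4\gamma(2r)^{1/2}$.

The loss is always at most $4rK^2$. Lemma 6 therefore gives

$$\mathbb E\|\widehat B-B\|_F^2\le\mathbb E\|B-PBQ\|_F^2+C\epsilon+o(1).$$

Since $\|B-PBQ\|_F^2=\sum_j\theta_j^2-\|PBQ\|_F^2$, the result follows from (12). $\square$

*Proof of Theorem 4.* In each case we give random errors, independent of $(x,B)$, that lie in $\mathbb A$ with probability tending to one. We show that the law of the rule's input with the effect present is contiguous to its law with the effect absent. Validity then forces the average selection probability, and hence its infimum over $\mathbb A$, to tend to zero.

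*Case 1.* We use the second-moment argument of Montanari, Reichman, and Zeitouni (2017). Take iid $N(0,\sigma'^2)$ entries, with $\sigma'<\sigma$ chosen so that $\lambda=\theta^2\sigma^2/\sigma'^2<1$. Let $(u',v')$ be an independent copy of $(u_1,v_1)$. The likelihood ratio has second moment

$$\mathbb E\exp\{\lambda d\langle u_1,u'\rangle\langle v_1,v'\rangle\}\le(1-\lambda^2)^{-1/2}.$$

The bound holds because $p^{1/2}\langle u_1,u'\rangle$ and $q^{1/2}\langle v_1,v'\rangle$ are independent and symmetric, with even moments no larger than those of a standard normal variable.

*Case 2.* Choose $\mu$ with $2^n=o(\mu)$ and $\mu\theta^2=o(nd)$. Let $E$ be the sum of a Poisson$(\mu)$ number of independent copies of $x\circ B$. Then $\mathbb E\|E\|_F^2=\mu\theta^2d\sigma^2=o(npq\sigma^2)$.

Given $x$, the number of copies with covariate vector $x$ is Poisson$(\mu2^{-n})$, independently of the other copies. The true effect increases this count by one. As $\mu2^{-n}\to\infty$, the total variation distance tends to zero.

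*Case 3.* Fix a subspace $\mathcal S\subset\mathbb R^{p\times q}$ of dimension $2n$. Let the $E_i$ be iid isotropic normal vectors in $\mathcal S$, with variance $pq\sigma^2/(4n)$ per coordinate. Condition on $x$ and $B$. Rotate the subjects so that $x=n^{1/2}e_1$, and rescale to unit variance. Only $Y_1$ is shifted, by a matrix $w$ with $\|w\|_F^2=4n\theta^2/d=o(n^{1/2})$.

Apply Gram–Schmidt to $Y_2,\dots,Y_n$, and complete the result randomly to an orthonormal basis of $\mathcal S$. This basis is uniformly distributed and independent of the Gram matrix of $Y_2,\dots,Y_n$. The coordinates of the projection of $Y_1$ on $\mathcal S$ are $\xi+c\omega$. Here $\xi\sim N(0,I_{2n})$, $\omega$ is an independent uniform unit vector, and $c\le\|w\|_F$. Their likelihood ratio against $\xi$ has second moment at most $\exp\{c^4/(4n)\}\to1$. So we may replace them by $\xi$ at vanishing cost in total variation.

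The full Gram matrix is determined by the Gram matrix of $Y_2,\dots,Y_n$, the first $n-1$ coordinates, and the squared norm of the remainder of $Y_1$. The last quantity is now an independent $\chi^2_{n+1}$ variable shifted by $\|w\|_F^2-c^2=o(n^{1/2})$. This density is unimodal with maximum $O(n^{-1/2})$, so the shift has vanishing effect in total variation.

*Case 4.* Take $E_i=\sigma(pq/2)^{1/2}\xi_iu_1v_1^\top$ with iid standard normal $\xi_i$. The effect shifts $(\xi_i)$ by a vector of squared length $2\theta^2/d=O(1)$, which gives contiguity. $\square$
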